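# A Short Convergence Proof for Hybrid-Order Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-order split learning (HOSL) trains a client by zeroth-order (ZO) steps and a server by first-order (FO) steps. Lnu et al. state a convergence bound that gives the rate $\mathcal O(\sqrt{d_c/TQ})$, where $d_c$ is the client dimension, $T$ is the number of iterations and $Q$ is the number of perturbations. We give a proof consisting of one short lemma on odd functions and one descent step. It needs no smoothing lemma and no smoothness of the individual mini-batch losses. The original bound cannot be proved without qualification: we show that it is false whenever $Q\ge d_c$, and that its sum must end at $T-1$. For every $Q<d_c$ we prove it with the original constants and learning rates. It follows from an inequality that holds for all $Q$ and whose smoothing error is linear in $d_c$.

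## I. Introduction

Split learning divides a model between a client and a server [2]. In HOSL [1], the server uses backpropagation, while the client saves memory by estimating its gradient from loss values. The main theorem of [1] says that the cost of this estimation depends only on the client's dimension.

The proof in [1] introduces a smoothed objective and quotes a three-part lemma on the mean, bias and second moment of the estimator. It then derives a variance lemma and bounds four terms of a descent inequality. The quoted second-moment bound is applied to mini-batch losses, although only the full loss is assumed smooth. We therefore ask:

> *Q: Can the HOSL bound be derived directly from its stated assumptions, without the smoothing machinery and without losing a constant?*

It can, for every pair $(d_c,Q)$ for which the bound is true. A central difference is an **odd** function of its direction, and its gradient in that direction variable is an **average of two ordinary stochastic gradients**. Oddness bounds the variance of the estimator in terms of this gradient, to which the assumptions apply directly.

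This paper contributes the following.

- **A short proof.** One lemma (Lemma A.1) replaces both the smoothing lemma and the variance lemma. Completing a square finishes the argument.
- **A stronger bound.** Theorem IV.3 holds for all $Q$. For $Q<d_c$ it implies the bound of [1] term by term.
- **The exact range.** Proposition IV.5 shows that the bound of [1] fails for every $Q\ge d_c$, so no proof can cover more.

## II. Related Work

**Hybrid-Order Split Learning.** The algorithm and the target inequality are due to Lnu et al. [1]. Kou et al. [3] and Chen et al. [4] study federated hybrid methods. The latter obtain the same order of convergence for a different estimator, using separate bias and moment lemmas and an additional bound on gradients and Hessians.

**Zeroth-Order (ZO) Optimization.** The usual nonconvex analysis goes through a smoothed objective [5], [6]. Dbouk et al. [7] treat several directions sharing one batch. They assume smooth sample losses, prove convergence for the smoothed objective, and transfer the result back. The factor $1+(d_c+1)/Q$ in our bound is known from the linearized and quadratic settings [8], [9]. Our bias estimate $L\lambda\sqrt{d_c}$ appears in Berahas et al. [10]. Completing the square in the descent step is standard for biased gradients [11] and is also done in [1].

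**Poincaré Inequalities.** Shamir [12] used concentration of measure to obtain a second moment linear in the dimension for central differences. Poincaré inequalities serve the same purpose in [13], [14], and we borrow that idea. Our tools are Gaussian integration by parts [15] and the Gaussian Poincaré inequality for even functions (see [16, Lemma 2]). Both are classical, and the Appendix includes their short proofs. The step we have not found in earlier work is to apply the even inequality to the whole vector-valued estimator. This loses nothing on linear functions, which is why it recovers the exact constants.

## III. Method

### A. Split Learning

The parameters are $\theta=(\theta_c,\theta_s)\in\mathbb R^{d_c}\times\mathbb R^{d_s}$, and $\nabla_c,\nabla_s$ denote the two blocks of the gradient. As in [1], the dataset is finite, so there are finitely many mini-batches $\mathcal B$. Each has a differentiable loss $\mathcal L(\theta;\mathcal B)$, and the objective is $\mathcal L(\theta)=\mathbb E_{\mathcal B}\mathcal L(\theta;\mathcal B)$. For $z\in\mathbb R^{d_c}$, we abbreviate $(\theta_c\pm\lambda z,\theta_s)$ to $\theta\pm\lambda z$.

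### B. The HOSL Update

Fix an initial point $\theta^0$ and a perturbation scale $\lambda>0$. Iteration $t$ draws one mini-batch $\mathcal B_t$ and directions $z^{(1)},\dots,z^{(Q)}\sim\mathcal N(0,I_{d_c})$, independently of each other and of the past. It computes

$$
G^t=\frac1Q\sum_{q=1}^Q\frac{\mathcal L(\theta^t+\lambda z^{(q)};\mathcal B_t)-\mathcal L(\theta^t-\lambda z^{(q)};\mathcal B_t)}{2\lambda}\,z^{(q)}
$$

and sets

$$
\theta_c^{t+1}=\theta_c^t-\eta_cG^t,\qquad 
\theta_s^{t+1}=\theta_s^t-\eta_s\nabla_s\mathcal L(\theta^t;\mathcal B_t).
$$

The bound in [1] is expressed through a common rate $\eta:=\eta_c=\eta_s$, defined in its proof. We use the same convention.

## IV. Convergence Analysis

**Assumption IV.1 ($L$-Smooth).** The gradient $\nabla\mathcal L$ is $L$-Lipschitz. Consequently,
$$\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2 .$$

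**Assumption IV.2 (Unbiased Gradient and Bounded Variance).** For every $\theta$ and $i\in\{c,s\}$,
$$\mathbb E_{\mathcal B}\nabla_i\mathcal L(\theta;\mathcal B)=\nabla_i\mathcal L(\theta),\qquad 
\mathbb E_{\mathcal B}\|\nabla_i\mathcal L(\theta;\mathcal B)-\nabla_i\mathcal L(\theta)\|^2\le\sigma_i^2 .$$

In [1] the deviation bound is required of every mini-batch. We need it only on average.

### A. Convergence Analysis for HOSL

**Theorem IV.3.** *Let Assumptions IV.1 and IV.2 hold, and let $0<\eta\le\min\{\frac3{4L},\frac Q{4Ld_c}\}$. Put $\mathcal F=\mathbb E[\mathcal L(\theta^0)-\mathcal L(\theta^T)]$ and $\kappa=1+\frac{d_c+1}Q$. For all $Q,T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{4\mathcal F}{\eta T}+2L\eta\sigma_s^2+2L\eta\kappa\sigma_c^2+(3d_c+2)L^2\lambda^2. \tag{1}
$$

*In particular, if $Q<d_c$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{4\mathcal F}{\eta T}+2L\eta\sigma_s^2+\frac{4\eta Ld_c\sigma_c^2}Q+\frac{L^2\lambda^2d_c^3}Q. \tag{2}
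$$

Inequality (2) is Theorem IV.3 of [1]. The sum there is printed with upper limit $T$, but the accompanying proof averages over $t=0,\dots,T-1$.

The two parts of $\kappa$ have different origins. The term $(d_c+1)/Q$ comes from the random directions and decreases under averaging. The term $1$ comes from the mini-batch, which all directions share.

**Corollary IV.4.** *Let Assumptions IV.1 and IV.2 hold, and let $Q<d_c$. Take $\eta=\sqrt{Q/(d_cTL)}$ and $\lambda^2\le\sqrt{Q/(d_c^5TL^3)}$. If this $\eta$ is admissible, that is, if $T\ge16Ld_c/Q$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\sqrt{\frac{d_cL}{TQ}}\,\bigl(4\mathcal F+4\sigma_c^2+1\bigr)+2\sqrt{\frac{LQ}{d_cT}}\,\sigma_s^2 .
$$

This follows by substitution in (2) and is Corollary IV.4 of [1]. For a loss bounded below, the rate is $\mathcal O(\sqrt{d_c/TQ})$.

### B. Range of Validity

Both of our qualifications to the printed statement are necessary.

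**Proposition IV.5.** *There are quadratic problems that satisfy the assumptions and learning-rate conditions of [1] and show the following.*

1. *Inequality (2) fails for every $Q\ge d_c$ and every $T\ge1$.*
2. *For $Q\ge8d_c$, it fails for large $T$ even if $\mathcal F$ is replaced by an arbitrary constant.*
3. *If the sum is extended to $t=T$, it fails for every $Q$ and $d_c$, already at $T=1$.*

**Remark 1.** Two steps in [1] account for the discrepancy at large $Q$. The variance lemma treats the $Q$ estimates as uncorrelated, although they share a mini-batch. Also, the bias term acquires an unjustified factor $1/Q$ when the estimates are collected. Theorem IV.3 shows that the conclusion survives for $Q<d_c$. This includes the parameter range of the experiments in [1], where $Q\le10$.

**Remark 2.** Table I compares the two arguments. The main saving is that we never compare a finite difference with a directional derivative. There is therefore no Taylor remainder to carry through the moment bounds.

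*Table I. Ingredients of the two arguments.*

| | Lnu et al. [1] | This paper |
|---|---|---|
| Auxiliary objective | Smoothed loss | None |
| Estimator bounds | Quoted three-part lemma and a variance lemma | Lemma A.1, proved in full |
| Smoothness used | Each mini-batch loss | Full loss only |
| Smoothing error | $L^2\lambda^2d_c^3/Q$ | $(3d_c+2)L^2\lambda^2$ |

**Remark 3.** An estimate like Lemma A.1 is unavoidable, because (2) implies one. Let $\phi$ be odd, differentiable and $1$-Lipschitz, and let $d_c\ge 2$. Take the two batch losses $\frac L2\|\theta\|^2\pm\lambda\phi(\theta_c/\lambda)$, with $\theta^0=0$ and $T=Q=1$. Letting $\lambda\to0$ in (2) gives $\mathbb E\|\phi(z)z\|^2\le2d_c$. The pointwise estimate $|\phi(z)|\le\|z\|$ gives only $d_c(d_c+2)$.

## V. Conclusion

The HOSL bound follows from the oddness of the central difference and a single descent step. It holds with its original constants exactly when $Q<d_c$, and (1) is a valid replacement for all $Q$. The argument relies on Gaussian directions and central differences, and it does not address one-sided estimators or multiple clients.

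## Appendix

Throughout, $n=d_c$ and $z\sim\mathcal N(0,I_n)$, so $\mathbb E\|z\|^2=n$ and $\mathbb E\|z\|^4=n(n+2)$. For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X\|^2-\|\mathbb EX\|^2$.

### A. Technical Lemma

Let $u:\mathbb R^n\to\mathbb R$ be differentiable with polynomially bounded gradient. We use two classical facts:

$$
\mathbb E[z_iu]=\mathbb E[\partial_iu], \tag{3}
$$

$$
2\operatorname{Var}u\le\mathbb E\|\nabla u\|^2\quad\text{if }u\text{ is even.} \tag{4}
$$

Identity (3) is integration by parts. For (4), expand $u=\sum_\alpha c_\alpha h_\alpha$ in the orthonormal Hermite basis. Since $\sqrt{\alpha_i}\,h_\alpha=(z_i-\partial_i)h_{\alpha-e_i}$, identity (3) shows that $\partial_iu$ has coefficient $\sqrt{\alpha_i}\,c_\alpha$ on $h_{\alpha-e_i}$. Hence $\mathbb E\|\nabla u\|^2=\sum_\alpha|\alpha|c_\alpha^2$. An even function has no terms with $|\alpha|=1$, so this sum is at least $2\sum_{\alpha\ne0}c_\alpha^2=2\operatorname{Var}u$.

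**Lemma A.1.** *If $\phi:\mathbb R^n\to\mathbb R$ is odd and differentiable with polynomially bounded gradient, then*

$$
\mathbb E[\phi z]=\mathbb E\nabla\phi,\qquad
\operatorname{Var}(\phi z)\le\|\mathbb E\nabla\phi\|^2+\mathbb E\bigl[\|z\|^2\|\nabla\phi\|^2\bigr].
$$

*Proof.* The first claim is (3). The map $z\mapsto\phi(z)z$ is even, and its Jacobian $\phi I+z\nabla\phi^\top$ has squared Frobenius norm

$$
n\phi^2+2\phi\langle z,\nabla\phi\rangle+\|z\|^2\|\nabla\phi\|^2=\operatorname{div}(\phi^2z)+\|z\|^2\|\nabla\phi\|^2 .
$$

By (3), the divergence has mean $\mathbb E\|\phi z\|^2=\operatorname{Var}(\phi z)+\|\mathbb E\nabla\phi\|^2$. Summing (4) over the coordinates of $\phi z$ therefore gives

$$
2\operatorname{Var}(\phi z)\le\operatorname{Var}(\phi z)+\|\mathbb E\nabla\phi\|^2+\mathbb E\bigl[\|z\|^2\|\nabla\phi\|^2\bigr].\qquad\blacksquare
$$

### B. Proof of Theorem IV.3

Condition on $\theta^t=\theta$, and write $G=G^t$, $a=\nabla_c\mathcal L(\theta)$ and $b=\nabla_s\mathcal L(\theta)$.

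**The estimator.** The central difference

$$
\phi_{\mathcal B}(z)=\frac{\mathcal L(\theta+\lambda z;\mathcal B)-\mathcal L(\theta-\lambda z;\mathcal B)}{2\lambda}
$$

is odd, with gradient

$$
v_{\mathcal B}(z)=\tfrac12\bigl[\nabla_c\mathcal L(\theta+\lambda z;\mathcal B)+\nabla_c\mathcal L(\theta-\lambda z;\mathcal B)\bigr].
$$

There are finitely many batches, so the assumptions make every batch gradient grow at most linearly. Thus Lemma A.1 applies, and all expectations below are finite.

Put $v(z)=\mathbb E_{\mathcal B}v_{\mathcal B}(z)$ and $m=\mathbb E_zv(z)$. Assumption IV.1 and Jensen's inequality give

$$
\|v(z)-a\|\le L\lambda\|z\|,\qquad\|m-a\|^2\le nL^2\lambda^2. \tag{5}
$$

Given $\mathcal B$, the vector $G$ averages $Q$ independent copies of $\phi_{\mathcal B}(z)z$. By Lemma A.1, $\mathbb EG=m$ and

$$
\mathbb E\bigl[\|G\|^2\mid\mathcal B\bigr]\le\Bigl(1+\frac1Q\Bigr)\|\mathbb E_zv_{\mathcal B}\|^2+\frac1Q\mathbb E_z\bigl[\|z\|^2\|v_{\mathcal B}(z)\|^2\bigr].
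$$

Both $\mathbb E_zv_{\mathcal B}$ and, for fixed $z$, $v_{\mathcal B}(z)$ are averages of stochastic client gradients. By Assumption IV.2 and Jensen's inequality, each has variance at most $\sigma_c^2$ over $\mathcal B$. Also, $\|v(z)\|^2\le2\|a\|^2+2L^2\lambda^2\|z\|^2$ by (5). Averaging over $\mathcal B$ yields

$$
\mathbb E\|G\|^2\le\Bigl(1+\frac1Q\Bigr)\|m\|^2+\frac{2n}Q\bigl(\|a\|^2+(n+2)L^2\lambda^2\bigr)+\kappa\sigma_c^2. \tag{6}
$$

**The descent step.** Assumptions IV.1 and IV.2 give

$$
\frac2\eta\,\mathbb E[\mathcal L(\theta^{t+1})-\mathcal L(\theta)]\le
\underbrace{-2\langle a,m\rangle+L\eta\,\mathbb E\|G\|^2}_{\text{client}}\;
\underbrace{-\,(2-L\eta)\|b\|^2+L\eta\sigma_s^2}_{\text{server}} .
$$

The server part is at most $-\frac12\|b\|^2+L\eta\sigma_s^2$. The conditions on $\eta$ imply $L\eta(1+\frac1Q)\le\frac34+\frac1{4n}\le1$ and $L\eta\frac{2n}Q\le\frac12$. We insert (6) and use $\|m\|^2-2\langle a,m\rangle=\|m-a\|^2-\|a\|^2$. The client part is then at most

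$$
\|m-a\|^2-\tfrac12\|a\|^2+\tfrac{n+2}2L^2\lambda^2+L\eta\kappa\sigma_c^2 .
$$

By (5) and $\|a\|^2+\|b\|^2=\|\nabla\mathcal L(\theta)\|^2$, we conclude that

$$
\|\nabla\mathcal L(\theta)\|^2\le\frac4\eta\,\mathbb E[\mathcal L(\theta)-\mathcal L(\theta^{t+1})]+2L\eta(\sigma_s^2+\kappa\sigma_c^2)+(3n+2)L^2\lambda^2 .
$$

Taking full expectations and averaging over $t=0,\dots,T-1$ proves (1).

If $Q\le n-1$, then $n\ge2$, so $\kappa\le2n/Q$ and $(3n+2)Q\le4n(n-1)\le n^3$. This proves (2). $\blacksquare$

### C. Proof of Proposition IV.5

Let $w=(\sigma_ce_1,\sigma_se_1)$. Take two equally likely batches $\xi=\pm1$, with

$$
\mathcal L(\theta;\xi)=\frac1{2L}\|L\theta+\xi w\|^2,\qquad\theta^0=0 .
$$

This is a squared loss for the split model whose client outputs $\theta_c$ and whose server appends $\theta_s$. Every batch loss is $L$-smooth, $\nabla\mathcal L(\theta)=L\theta$, and the deviation bounds hold for each batch.

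Central differences are exact on quadratics, so

$$
G^t=S(L\theta_c^t+\xi_t\sigma_ce_1),\qquad S=\frac1Q\sum_qz^{(q)}z^{(q)\top}.
$$

Here $\mathbb ES=I$. Since $\mathbb E[(zz^\top)^2]=(n+2)I$, we also have $\mathbb E[S^2]=\kappa I$.

For the first two claims, take $\sigma_s=0<\sigma_c$. Then $\theta_s^t=0$, and $r_t=\mathbb E\|\nabla\mathcal L(\theta^t)\|^2$ satisfies

$$
r_0=0,\qquad r_{t+1}=(1-2L\eta+L^2\eta^2\kappa)\,r_t+L^2\eta^2\kappa\sigma_c^2,\qquad\mathcal F=-\frac{r_T}{2L}. \tag{7}
$$

*Claim 1.* Fix $T$. As $\eta\to0$, (7) gives $r_T=TL^2\eta^2\kappa\sigma_c^2(1+\mathcal O(\eta))$. The right side of (2) is therefore

$$
2L\eta\sigma_c^2\Bigl(\frac{n-1-Q}Q+\mathcal O(\eta)\Bigr)+\frac{L^2\lambda^2n^3}Q .
$$

If $Q\ge n$, choosing first $\eta$ and then $\lambda$ small makes this negative. The left side is nonnegative.

*Claim 2.* Fix any admissible $\eta$. Then $L\eta\kappa\le\frac34+\frac{n+1}{4n}<2$ and $\kappa\ge1$, so the multiplier in (7) lies in $[0,1)$. For $Q\ge8n$, the left side of (2) converges as $T\to\infty$ to

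$$
\frac{L\eta\kappa\sigma_c^2}{2-L\eta\kappa}>\frac{L\eta\sigma_c^2}2\ge\frac{4\eta Ln\sigma_c^2}Q .
$$

The first term on the right side of (2) tends to zero, and the last can be made arbitrarily small by the choice of $\lambda$.

*Claim 3.* Take $\sigma_c=0<\sigma_s$ and $T=1$. Then $\|\theta^1\|=\eta\sigma_s$ and $\mathcal F=-\frac L2\eta^2\sigma_s^2$. The extended sum equals $L^2\eta^2\sigma_s^2$. The right side of (2) equals $L^2\lambda^2n^3/Q$, which is smaller for small $\lambda$. $\blacksquare$
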